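\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}

\title{A Short Proof of the Griffin--Fan Equation for the Quasi-Linearized Control of Complete Odd Circulant Games}
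\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the quasi-linearized optimal control problem for rock-paper-scissors with an odd number $N\geq 3$ of strategies. Griffin and Fan proved that its optimal controls obey a second order differential equation. We give a short, self-contained proof for every initial state, time horizon and positive control weight. The squared norm of the state is a sum of two exponentials in the integral of the control, and the equation follows from one scalar first variation. The argument uses no maximum principle, no Lie bracket and no products of matrices. It also shows that the optimal control exists and is unique. When the initial population lies in the simplex, it gives this control as a tangent function for every odd $N$, with one constant fixed by a scalar equation.
\end{abstract}

\section{Introduction}

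Populations in which each type beats some rivals and loses to others have been observed among lizards by Sinervo and Lively \cite{SL96} and among bacteria by Kerr et al.\ \cite{KRFB02}. A standard model is the replicator equation with a circulant payoff matrix \cite{HS98}. Griffin and Belmonte \cite{GB17} asked how a planner should steer three such types toward coexistence. Griffin and Fan \cite{GF17} extended that analysis to complete circulant games with $N=2n+1$ strategies. Nicolosi, Griffin and Friesz \cite{NGF23} later treated the nonlinear problem numerically.

The main theorem on these games, \cite[Theorem 4.5]{GF17}, is a second order differential equation for the optimal control $\gamma$ of the quasi-linearized system $\dot\bx=\bJ\bx+\gamma\bH\bx$. The only proof we know of is the original one. It applies the maximum principle, removes the co-state by means of a vanishing Lie bracket, and differentiates two quadratic forms along the trajectory. It then closes the system with the identity
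\begin{equation}
\bx^T\left(\bH^T\bH+\bH^2+\bH\right)\bx=-\frac{n}{N^2}\norm{\bx}^2,
\label{eqn:Old}
\end{equation}
which is verified by a long matrix computation in an appendix.

Our approach is to compute $\norm{\bx}^2$ for an arbitrary control first and to optimize afterwards. The problem then has one scalar state, and the role of Equation \ref{eqn:Old} is taken over by the fact that $\frac1N+\frac{2n}{N}=1$.

The tools behind this reduction are classical. Using the integral of the control as a variable is the idea of the Goh transformation \cite{G66}. It is standard for commutative bilinear systems, whose optimal control was studied by Wei and Pearson \cite{WP78}. El Mezegueldy and Dardour \cite[Section 5]{ED26} give a recent account of the commuting case, including an infinite-dimensional form of the co-state computation. Discarding a norm-preserving drift by following the norm of the state goes back at least to Athans, Falb and Lacoss \cite{AFL63}. The identity $\bM+\bM^T=\one\one^T-\bI$ and the first integral $\norm{\bx}^2-r\gamma^2$ used below both occur in \cite{GF17}. So do our two decay rates, up to a factor of two, as real parts of eigenvalues in a stability argument \cite[Theorem 2.5]{GF17}. What we add is the observation that these two rates determine the whole cost functional.

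Our contributions are the following:
\begin{enumerate}
\item We prove the Griffin--Fan equation for all $\bx_0\in\R^N$, using only elementary calculus (Lemma \ref{lem:Norm} and Theorem \ref{thm:Main}).
\item For initial states with $\one^T\bx_0=0$, which include all those coming from the simplex, we solve the quasi-linearized problem for every odd $N\geq3$ and bound the error of the large-$N$ approximation in \cite{GF17}.
\item We show that the quasi-linearized cost is strictly convex in the control, so that the additional sufficiency tests in \cite{GF17} are not needed for this problem.
\end{enumerate}

Section \ref{sec:Prelim} fixes notation, and Section \ref{sec:Problem} states the control problem and reduces it to one dimension. Section \ref{sec:Main} proves the main theorem and its consequences. Section \ref{sec:Conclusion} discusses the scope of the method. Appendix \ref{sec:Bracket}, on which nothing else depends, proves the general vanishing bracket theorem of \cite{GF17} without the maximum principle.

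\section{Notation and Preliminaries}\label{sec:Prelim}

Let $N=2n+1$ with $n\geq1$, and let $\one\in\R^N$ be the vector of ones. Let $\bM$ be the circulant matrix with first row $[0,0,1,0,1,\dots,0,1]$. Thus $\bM_{ij}=1$ exactly when $j-i$ is congruent modulo $N$ to one of $2,4,\dots,2n$. For $0<d<N$, exactly one of $d$ and $N-d$ is even. Hence:
\begin{equation}
\bM+\bM^T=\one\one^T-\bI,\qquad \bM\one=\bM^T\one=n\one.
\label{eqn:M}
\end{equation}
The complete odd circulant game has payoff matrix $\bL+\gamma\bM$, where $\bL=\bM-\bM^T$. Its populations $\bu$ lie in the simplex $\Delta_N=\{\bu\geq\mathbf{0}:\one^T\bu=1\}$, whose center is $\bu^*=\frac1N\one$.

The replicator equation for a payoff matrix $\bP$ is $\dot u_i=u_i\left((\bP\bu)_i-\bu^T\bP\bu\right)$. If $\bP\one=\bP^T\one=c\one$, then the second factor vanishes at $\bu^*$, and its derivative there is row $i$ of $\bP$ minus $\frac{2c}{N}\one^T$. For $\bP=\bL+\gamma\bM$ we have $c=n\gamma$, so the Jacobian at $\bu^*$ is $\bJ+\gamma\bH$, where:
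\begin{equation}
\bJ=\frac1N\left(\bM-\bM^T\right),\qquad \bH=\frac1N\bM-\frac{2n}{N^2}\one\one^T.
\label{eqn:JH}
\end{equation}
These are the matrices $\bJ$ and $\bH$ of \cite{GF17}.

\section{The Control Problem and Its Scalar Form}\label{sec:Problem}

Fix $r>0$, $t_f>0$ and $\bx_0\in\R^N$. The quasi-linearized problem is:
\begin{equation}
\left\{
\begin{aligned}
\min\;\;&\Phi(\gamma)=\int_0^{t_f}\left(\frac12\norm{\bx}^2+\frac r2\gamma^2\right)dt\\
s.t.\;\;&\dot\bx=\bJ\bx+\gamma\bH\bx,\\
&\bx(0)=\bx_0.
\end{aligned}\right.
\label{eqn:Problem}
\end{equation}
A control is any $\gamma\in L^2(0,t_f)$, and controls that agree almost everywhere are identified. In the game, $\bx_0=\bu_0-\bu^*$ with $\bu_0\in\Delta_N$, so that $\one^T\bx_0=0$. We assume this only in Section \ref{sec:Closed}.

Write $\bx_0=\by_0+\bz_0$ with $\by_0\perp\one$ and $\bz_0\in\R\one$, and define:
\begin{displaymath}
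V(\sigma)=\norm{\by_0}^2e^{-\sigma/N}+\norm{\bz_0}^2e^{-2n\sigma/N}.
\end{displaymath}
The rates $1/N$ and $2n/N$ have sum $1$ and product $2n/N^2$. Therefore:
\begin{equation}
V''+V'+\frac{2n}{N^2}V=0.
\label{eqn:V}
\end{equation}

\begin{lemma}\label{lem:Norm}
Let $\gamma$ be any control, let $\bx$ be its trajectory, and put $s(t)=\int_0^t\gamma(\tau)\,d\tau$. Then on $[0,t_f]$:
\begin{displaymath}
\norm{\bx}^2=V(s),\qquad 2\bx^T\bH\bx=V'(s).
\end{displaymath}
\end{lemma}
\begin{proof}
By Equations \ref{eqn:M} and \ref{eqn:JH}, $\one$ is an eigenvector of $\bJ$, $\bH$ and their transposes. Both matrices therefore preserve $\one^\perp$ and $\R\one$, and the components $\by\perp\one$ and $\bz\in\R\one$ of $\bx$ each solve the state equation. The same two equations give:
\begin{equation}
2\by^T\bH\by=\frac1N\by^T\left(\bM+\bM^T\right)\by=-\frac1N\norm{\by}^2,\qquad
2\bz^T\bH\bz=2\left(\frac nN-\frac{2n}{N}\right)\norm{\bz}^2=-\frac{2n}{N}\norm{\bz}^2.
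\label{eqn:Rates}
\end{equation}
Since $\bJ$ is skew-symmetric, $\frac{d}{dt}\norm{\by}^2=-\frac1N\gamma\norm{\by}^2$ and $\frac{d}{dt}\norm{\bz}^2=-\frac{2n}{N}\gamma\norm{\bz}^2$. Thus $\norm{\by}^2$ and $\norm{\bz}^2$ are the two terms of $V(s)$, and the quantities in Equation \ref{eqn:Rates} are the two terms of $V'(s)$. Adding gives both claims, as the cross terms vanish by orthogonality.
\end{proof}

\section{Optimal Control of Complete Odd Circulant Games}\label{sec:Main}

\begin{theorem}[Griffin and Fan {\cite[Theorem 4.5]{GF17}}]\label{thm:Main}
Let $\gamma$ be an optimal control for Problem \ref{eqn:Problem}, with trajectory $\bx$, and put $C=\norm{\bx(t_f)}^2$. Then $\gamma$ is smooth and:
\begin{displaymath}
r\ddot\gamma+r\gamma\dot\gamma+\frac{n}{N^2}\gamma\left(r\gamma^2+C\right)=0,\qquad
\gamma(t_f)=0,\qquad \dot\gamma(0)=\frac1r\bx_0^T\bH\bx_0.
\end{displaymath}
\end{theorem}
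\begin{proof}
By Lemma \ref{lem:Norm}, $\Phi(\gamma)=\frac12\int_0^{t_f}\left(V(s)+r\gamma^2\right)dt$ for every control. Replacing $\gamma$ by $\gamma+\varepsilon\eta$, with $\eta\in L^2$, adds the bounded function $\varepsilon\int_0^t\eta$ to $s$. Differentiating in $\varepsilon$ and exchanging the order of integration gives:
\begin{equation}
\frac{d}{d\varepsilon}\Phi(\gamma+\varepsilon\eta)\Big|_{\varepsilon=0}
=\int_0^{t_f}\eta(t)\left(r\gamma(t)+\frac12\int_t^{t_f}V'(s(\tau))\,d\tau\right)dt.
\label{eqn:Variation}
\end{equation}
At an optimum this vanishes for all $\eta$, so $2r\gamma(t)=-\int_t^{t_f}V'(s(\tau))\,d\tau$. As $s$ is continuous and $\dot s=\gamma$, it follows inductively that $\gamma$ is smooth, and:
\begin{equation}
2r\dot\gamma=V'(s),\qquad\gamma(t_f)=0.
\label{eqn:EL}
\end{equation}
Lemma \ref{lem:Norm} at $t=0$ gives the stated value of $\dot\gamma(0)$. The function $V(s)-r\gamma^2$ has derivative $\gamma\left(V'(s)-2r\dot\gamma\right)=0$ and equals $C$ at $t_f$, so:
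\begin{equation}
V(s)=r\gamma^2+C.
\label{eqn:Energy}
\end{equation}
Finally, differentiate Equation \ref{eqn:EL} and apply Equation \ref{eqn:V}:
\[
2r\ddot\gamma=\gamma V''(s)=-\gamma V'(s)-\frac{2n}{N^2}\gamma V(s)
=-2r\gamma\dot\gamma-\frac{2n}{N^2}\gamma\left(r\gamma^2+C\right).\qedhere
\]
\end{proof}

It is enough that Expression \ref{eqn:Variation} vanish for smooth $\eta$. The proof therefore applies unchanged to weak local optima, and to optima among continuous or piecewise continuous controls. The convention $\gamma>-1$ of \cite{GF17} is addressed in Section \ref{sec:Sufficiency}.

\subsection{Closed Form Solution and Limiting Behavior}\label{sec:Closed}

Suppose $\one^T\bx_0=0$ and let $\gamma$ be optimal. Then $\bz_0=\mathbf{0}$ and $V'=-V/N$, so Equations \ref{eqn:EL} and \ref{eqn:Energy} combine into a first order equation:
\begin{equation}
2Nr\dot\gamma=-\left(r\gamma^2+C\right).
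\label{eqn:First}
\end{equation}

\begin{corollary}\label{cor:Tan}
If $\one^T\bx_0=0$ and $\bx_0\neq\mathbf{0}$, then any optimal control for Problem \ref{eqn:Problem} is given by:
\begin{displaymath}
\gamma(t)=k\tan\left(\frac{k(t_f-t)}{2N}\right),
\end{displaymath}
where $k$ is the unique root in $(0,\pi N/t_f)$ of $\sqrt r\,k=\norm{\bx_0}\cos\left(\frac{kt_f}{2N}\right)$.
\end{corollary}
\begin{proof}
We have $C=V(s(t_f))>0$. Put $k=\sqrt{C/r}$. Integrating Equation \ref{eqn:First} backward from $\gamma(t_f)=0$ gives $\arctan(\gamma/k)=k(t_f-t)/(2N)$. In particular $kt_f/(2N)<\pi/2$. At $t=0$, Equation \ref{eqn:Energy} reads $\norm{\bx_0}^2=rk^2\sec^2\left(\frac{kt_f}{2N}\right)$, which is the stated equation for $k$. The root is unique because $\sqrt r\,k$ increases and the cosine decreases on the given interval.
\end{proof}

For large $N$, Griffin and Fan \cite[Corollary 4.6]{GF17} approximate $\gamma$ by a solution of:
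\begin{equation}
\ddot\zeta+\zeta\dot\zeta=0,\qquad\zeta(t_f)=0,\qquad\dot\zeta(0)=\frac1r\bx_0^T\bH\bx_0.
\label{eqn:Limit}
\end{equation}
The next result quantifies that approximation.

\begin{corollary}\label{cor:Limit}
Let $\one^T\bx_0=0$ and let $\gamma$ be optimal for Problem \ref{eqn:Problem}. Then Problem \ref{eqn:Limit} has a solution on $[0,t_f]$, and every such solution satisfies:
\begin{displaymath}
\max_{[0,t_f]}|\gamma-\zeta|\leq\frac{\norm{\bx_0}^4t_f^3}{8r^2N^2}.
\end{displaymath}
\end{corollary}
\begin{proof}
Put $p=-\frac1r\bx_0^T\bH\bx_0=\norm{\bx_0}^2/(2Nr)$. One solution is $\zeta=\kappa\tan\left(\kappa(t_f-t)/2\right)$, where $\kappa\in[0,\pi/t_f)$ solves $\kappa=\sqrt{2p}\cos(\kappa t_f/2)$.

Differentiating Equation \ref{eqn:First} gives $\ddot\gamma+\frac1N\gamma\dot\gamma=0$. Thus $w=\gamma$ (with $c=1/N$) and any solution $w=\zeta$ (with $c=1$) both satisfy:
\begin{displaymath}
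\dot w(t)=-p\exp\left(-c\int_0^tw(\tau)\,d\tau\right),\qquad w(t_f)=0.
\end{displaymath}
This yields in turn $\dot w\leq0$, $w\geq0$, $\dot w\geq-p$ and $w\leq p(t_f-t)$. Hence $\int_0^tw\leq pt_f^2/2$, and the inequality $e^{-a}\geq1-a$ gives $-p\leq\dot w\leq-p+p^2t_f^2/2$. So $|\dot\gamma-\dot\zeta|\leq p^2t_f^2/2$, and integrating backward from $t_f$ gives $|\gamma-\zeta|\leq p^2t_f^3/2$.
\end{proof}

For $\bu_0\in\Delta_N$ we have $\norm{\bx_0}^2=\norm{\bu_0}^2-1/N<1$. With $r$ and $t_f$ fixed, the error is therefore $O(N^{-2})$ uniformly over the simplex.

\subsection{Existence, Uniqueness and Sufficiency}\label{sec:Sufficiency}

In \cite{GF17}, a solution of the necessary conditions is certified either by a bound on the co-state or by solving a matrix Riccati equation. The scalar form of the cost makes both tests unnecessary for Problem \ref{eqn:Problem}.

\begin{proposition}\label{prop:Convex}
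For all $r>0$, $t_f>0$ and $\bx_0\in\R^N$, Problem \ref{eqn:Problem} has exactly one optimal control. It is non-negative and non-increasing, and it is the only $C^1$ control that satisfies $r\dot\gamma=\bx^T\bH\bx$ and $\gamma(t_f)=0$ along its own trajectory.
\end{proposition}
\begin{proof}
The function $V$ is convex and non-negative, and $\gamma\mapsto s$ is a bounded linear map from $L^2$ to $C[0,t_f]$. Hence $\Phi$ is continuous and strictly convex on $L^2$, with $\Phi(\gamma)\geq\frac r2\norm{\gamma}_{L^2}^2$. A continuous convex function on a Hilbert space that tends to infinity with the norm attains its minimum \cite[Corollary 3.23]{B11}. Strict convexity makes the minimizer unique. It satisfies Equation \ref{eqn:EL}, and $V'\leq0$, so $\dot\gamma\leq0$ and $\gamma\geq0$.

By Lemma \ref{lem:Norm}, the two conditions in the statement are equivalent to Equation \ref{eqn:EL}. Any control satisfying them makes Expression \ref{eqn:Variation} vanish for all $\eta\in L^2$, and so minimizes the convex functional $\Phi$.
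\end{proof}

Since the minimizer is non-negative, imposing $\gamma>-1$ does not change the optimal control. Theorem \ref{thm:Main} and its corollaries thus hold with or without that restriction.

\section{Discussion and Future Directions}\label{sec:Conclusion}

The proof explains the coefficients of the Griffin--Fan equation. After division by $r$, the coefficient $1$ of $\gamma\dot\gamma$ is the sum of the two decay rates, and the coefficient $n/N^2$ of $\gamma^3$ is half their product.

Only Equation \ref{eqn:M} was used about $\bM$. The results of Sections \ref{sec:Problem} and \ref{sec:Main} therefore hold when $\bM$ is the adjacency matrix of any regular tournament on $N$ vertices, circulant or not. They also hold when $\bJ$ is replaced by any skew-symmetric matrix with $\bJ\one=\mathbf{0}$, whether or not it commutes with $\bH$.

Griffin and Fan ask about other circulant games. If $\bH$ is any real circulant matrix and $\bJ$ is circulant and skew-symmetric, then $\bx=e^{t\bJ}e^{s\bH}\bx_0$, and so $\norm{\bx}^2=\bx_0^Te^{s(\bH+\bH^T)}\bx_0$. The problem is again scalar and convex, but more than two exponentials may occur, and Equation \ref{eqn:V} is then replaced by an equation of higher order. Our results on games concern only the quasi-linearized dynamics. It would be useful to bound the distance between the control in Corollary \ref{cor:Tan} and an optimal control for the full replicator equation.

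\appendix

\section{General Problems with Vanishing Lie Bracket}\label{sec:Bracket}

The original proof of Theorem \ref{thm:Main} passes through the following general result. It is not needed above, but it too follows from a direct variation, with no co-state.

\begin{theorem}[Griffin and Fan {\cite[Theorem 3.3]{GF17}}]
Let $\bF,\bG:\R^d\to\R^d$ and $F_0,G_0,\Psi:\R^d\to\R$ be smooth, with $(D\bF)\bG=(D\bG)\bF$, and let $r>0$. Suppose $\gamma$ minimizes
\begin{displaymath}
\Psi(\bx(t_f))+\int_0^{t_f}\left(F_0(\bx)+\gamma G_0(\bx)+\frac r2\gamma^2\right)dt
\end{displaymath}
among the $L^2$ controls for which the solution of $\dot\bx=\bF(\bx)+\gamma\bG(\bx)$, $\bx(0)=\bx_0$, exists on $[0,t_f]$. Then $\gamma$ is $C^1$, and along its trajectory:
\begin{displaymath}
r\dot\gamma=(\nabla F_0)^T\bG-(\nabla G_0)^T\bF,\qquad
r\gamma(t_f)=-\left((\nabla\Psi)^T\bG+G_0\right)(\bx(t_f)).
\end{displaymath}
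\end{theorem}
\begin{proof}
Let $\varphi_\sigma$ be the local flow of $\bG$. We recall the standard fact that it preserves $\bF$. For fixed $\bp$, both $D\varphi_\sigma(\bp)\bF(\bp)$ and $\bF(\varphi_\sigma(\bp))$ solve $d\bw/d\sigma=D\bG(\varphi_\sigma(\bp))\bw$ with $\bw(0)=\bF(\bp)$, the second because the bracket vanishes. Hence they are equal. The same holds with $\bG$ in place of $\bF$.

Let $\eta$ be smooth and put $h(t)=\int_0^t\eta$. The trajectory is compact, so $\bx_\varepsilon(t)=\varphi_{\varepsilon h(t)}(\bx(t))$ is defined on $[0,t_f]$ for small $\varepsilon$. It starts at $\bx_0$, and the chain rule gives:
\begin{displaymath}
\dot\bx_\varepsilon=\bF(\bx_\varepsilon)+(\gamma+\varepsilon\eta)\bG(\bx_\varepsilon).
\end{displaymath}
Thus $\bx_\varepsilon$ is the trajectory of $\gamma+\varepsilon\eta$, and its $\varepsilon$-derivative at $0$ is $h\bG(\bx)$. The derivative of the cost vanishes, so:
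\begin{displaymath}
h(t_f)\left((\nabla\Psi)^T\bG\right)(\bx(t_f))+\int_0^{t_f}\left(h\,(\nabla F_0+\gamma\nabla G_0)^T\bG+\eta\,(G_0+r\gamma)\right)dt=0.
\end{displaymath}
Exchange the order of integration. Since $\eta$ is arbitrary:
\begin{displaymath}
r\gamma(t)+G_0(\bx(t))=-\left((\nabla\Psi)^T\bG\right)(\bx(t_f))-\int_t^{t_f}(\nabla F_0+\gamma\nabla G_0)^T\bG\,d\tau.
\end{displaymath}
It follows in turn that $\gamma$ is continuous, that $\bx$ is $C^1$, and that $\gamma$ is $C^1$. Setting $t=t_f$ gives the terminal condition. Differentiating gives the equation for $\dot\gamma$, because the terms $\gamma(\nabla G_0)^T\bG$ on the two sides cancel.
\end{proof}

\end{document}
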